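\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sv}{sv}
\newcommand{\oS}{\overline{S}}
\newcommand{\rms}[1]{\left\|#1\right\|_{\rm rms}}

\begin{document}

\title{Manipulation Robustness of Collaborative Filtering\\ for Held-Out Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear collaborative filtering algorithms are known to resist manipulation when a user's ratings are simulated from the algorithm's own model. We study users who are instead drawn from the same unknown population as the $m$ honest users in the training set. For these users, linear algorithms can suffer distortion that never vanishes. We determine, up to constant factors, the least distortion that any algorithm capable of learning can guarantee. For long ratings histories it is of order $1/\ln m$. Ridge regression averaged over many scales of regularization attains this rate, and it is asymptotically as accurate as the best low-rank model even under attack.
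\end{abstract}

\section{Introduction}

A collaborative filtering (CF) system predicts how one person will rate a product from the ratings of many others. Anyone who can open accounts can add to those ratings, so it matters how far such additions can move the predictions that honest customers see.

Yan and Van Roy \cite{YV} gave an answer for the class of {\it linear} CF algorithms. Suppose that ratings lie in $[-1,1]$ and that manipulators supply a fraction $r$ of the training data. Then the root-mean-squared (RMS) change in a user's first $n$ predictions is at most
\begin{equation}\label{eq:yv}
\sqrt{\frac{2\lambda}{n}},\qquad\text{where }\lambda=\ln\frac{1}{1-r}.
\end{equation}
The user in this theorem is simulated: his ratings are drawn from the distribution that the algorithm would have learned from honest data. The users in the accompanying experiments are real: they are held out from the population that produced the honest data. As noted in \cite{YV}, the two notions agree if the algorithm has learned the population almost exactly. That is a strong requirement for a distribution over exponentially many ratings histories.

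In this paper, we ask how robust a CF algorithm can be for held-out users when nothing is assumed about their population. We first find that linearity does not protect them. Every linear algorithm that can be taught a user's preferences has worst-case distortion bounded away from zero as $n$ grows. For the kernel algorithm of \cite{YV}, a single fake identity can be enough.

One might then suspect that no useful algorithm is robust, since manipulators may supply accurate information that the honest data lack. This turns out to be false. With $m$ fully rated honest training vectors, the least distortion achievable by an algorithm that can learn a unanimous population is, up to absolute constants,
$$\sqrt{\frac{\lambda}{n}}+\frac{\lambda+\sqrt\lambda}{\ln m}.$$
For $r\le 1/2$, this is (\ref{eq:yv}) with $n$ replaced by $\min\{n,(\ln m)^2\}$. A user's own ratings protect him until he has given about $(\ln m)^2$ of them. After that, only a larger honest population improves the guarantee.

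Here is an informal explanation of the logarithm. An algorithm must be confident about a type of user that it has seen $m$ times, and it can know nothing about a type that it has never seen. About $\log_2 m$ doublings separate these situations, and manipulators can afford any one of them. Some doubling must therefore move predictions by about $1/\ln m$. The best defense is to let confidence grow by the same amount with every doubling.

This defense is easy to implement if users can be sorted into exact types, but ratings are noisy and incomplete. Our main algorithmic result is that ridge regression implements it without identifying types, provided that its predictions are averaged over a logarithmically uniform regularization parameter. For every population, every fixed rate of missing ratings, and every fixed $r<1$, the resulting distortion is $O(1/\ln\min\{m,n\})$. This is optimal whenever $n$ is at least a fixed power of $m$. The algorithm need not know $r$. Its mean squared error under attack exceeds that of the best low-rank model by a polynomially small amount.

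Section \ref{se:related} reviews earlier work and Section \ref{se:model} sets up the model. Section \ref{se:cf} presents the results, and Section \ref{se:conclusion} describes what they leave open. Proofs are in Appendix \ref{app:proofs}.

\section{Related Work}\label{se:related}

Our starting point is \cite{YV}. The quantity that we study is the expected-square version of the {\it empirical RMS distortion} measured there. It is also close to the prediction shift reported in experiments on shilling attacks \cite{Lam}. We know of no earlier guarantee that makes this quantity vanish for arbitrary populations and a constant fraction of arbitrary fake profiles.

One line of theory assumes that honest ratings have low rank. Wang and Xu \cite{WX} bound the error of matrix factorization when fake profiles depart from the honest subspace in few entries, or when there are $O(\sqrt m)$ of them. Chen, Xu, Caramanis, and Sanghavi \cite{CXCS} recover an incoherent low-rank matrix exactly in the presence of arbitrary columns, whose fraction must shrink as the rank grows. Our distortion bounds require no rank, incoherence, or spectral gap. Low rank appears only as a benchmark for accuracy, and we do not attempt exact recovery.

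Other work avoids assumptions about honest ratings. Resnick and Sami \cite{RS} limit the loss that manipulators can cause, and Christiano \cite{Christiano} proves regret bounds for honest users. A bound on net loss does not bound the change in predictions, because a manipulator can offset harm on some products with help on others. Jia, Liu, Hu, and Gong \cite{PORE} use bagging to compute, from the data at hand, how many of a user's recommendations must survive an attack of a given size. Averaging as a general source of stability is studied in \cite{BS}.

Several ideas that we use are established elsewhere. A misspecified Bayesian posterior favors the component with the best logarithmic loss \cite{Berk}, which may be poor by other measures \cite{GL}. Chains of neighboring data sets underlie lower bounds in differential privacy \cite{HT}. Shrinking estimates that have little support is common in CF practice \cite{BK}. Triangular truncation governs perturbations of Cholesky factors \cite{EM}. Our accuracy bound is a form of a known identity for online ridge regression \cite{ZK}. The main new analytical step is Lemma \ref{le:scales}, which bounds the change in a sequential ridge predictor, integrated over scales, independently of the number of scales.

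\section{Model}\label{se:model}

We follow the model of \cite{YV}, with ratings rescaled from $[0,1]$ to $[-1,1]$. Appendix \ref{app:notation} lists the notation.

\subsection{Ratings Vectors}

Ratings belong to a finite set $\oS\subset[-1,1]$ that contains $-1$ and $1$. An active user inspects $n\ge2$ products in an arbitrary fixed order, and we number them $1,\ldots,n$ in that order. Other products play no role: our algorithms ignore them, and in our lower bounds everyone may rate them alike. A {\it type} is a vector in $\oS^n$, and a {\it population} is a probability mass function (PMF) $\mu$ over types.

The honest data $Y$ consist of $m\ge2$ independent ratings vectors. Each is obtained by drawing a type from $\mu$ and independently replacing each entry by a question mark with probability $q\in[0,1)$. Fix $r\in(0,1)$ and let
$$\rho=\frac{r}{1-r},\qquad \lambda=\ln\frac1{1-r}=\ln(1+\rho).$$
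An {\it attack} adds a collection $Z$ of at most $\rho m$ vectors in $(\oS\cup\{?\})^n$. It may be random, and it may depend on $\mu$, on $Y$, on the order of inspection, and on the algorithm. The training set $W=Y\cup Z$ is an unordered multiset of size $M$.

A CF algorithm $p$ maps a training set $W$ and a history $x_1,\ldots,x_{k-1}$ to a prediction $p_k(x,W)\in[-1,1]$. We write $p(x,W)$ for the vector of these $n$ predictions. Algorithms may depend on $n$.

\subsection{Distortion Measures}

The active user has type $X\sim\mu$, independent of $(Y,Z)$. For a random vector $V\in\mathbb R^n$, let $\rms{V}=(\E|V|^2/n)^{1/2}$, where $|\cdot|$ is the Euclidean norm. We define the {\it held-out distortion} of $p$ as
$$d(p)=\sup_{\mu,\ \text{attacks}}\rms{p(X,Y)-p(X,W)}.$$
Like the measures in \cite{YV}, it counts every change in a prediction, including a change for the better. It thus measures the manipulators' influence. A vendor can profit even from accurate information if he supplies it only where it favors him.

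An algorithm that ignores its training data has no distortion, so some accuracy must be required. We call $p$ {\it competent} if $\rms{X-p(X,Y)}\le1/2$ whenever $\mu$ is concentrated on a single type in $\{-1,1\}^n$. This asks only that the algorithm halve the error of the prediction $0$ when all users agree and there is no attack.

\section{Collaborative Filtering Algorithms}\label{se:cf}

We begin with lower bounds, first for linear algorithms and then for all competent algorithms. We then give two algorithms that attain the general bound.

\subsection{Linear Collaborative Filtering Algorithms}

By Proposition 3 of \cite{YV}, a linear algorithm associates a PMF $\mathcal K_w$ over types with each ratings vector $w$. It predicts conditional means under $\psi^W=M^{-1}\sum_{w\in W}\mathcal K_w$. For $\theta>1/2$, we call it {\it $\theta$-teachable} if, for every $x\in\{-1,1\}^n$, some training set yields $\psi^W(x)\ge\theta^n$. In other words, suitable data let it beat coin tossing in logarithmic loss.

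\begin{theorem}\label{th:linear}
Let $p$ be a $\theta$-teachable linear CF algorithm and let $\ell=\min\{m,\lfloor\rho m\rfloor\}$. Then, for all $n$ and $q$,
$$d(p)\ge\sqrt{\frac{\ell}{2m}}\left(2\theta(2m)^{-1/n}-1\right).$$
\end{theorem}

\noindent The proof is in Appendix \ref{app:lower}. The bound increases with $n$. The kernel used in the experiments of \cite{YV} is $0.81$-teachable. With $m=4000$ and $r=1/2$, the bound already exceeds (\ref{eq:yv}) at $n=40$, and its limit is above $0.43$.

The attack behind Theorem \ref{th:linear} supplies accurate information. The following example shows that such influence can also do harm. Take binary ratings and the product kernel of \cite{YV}, which gives probability $\theta\in(1/2,1)$ to the recorded rating and probability $1/2$ to either rating at a question mark. Let all honest users have type $x$. A single manipulator reports $x$ with every $g$th rating reversed.

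Just before product $k$, give each $w$ the weight $2^{k-1}\mathcal K_w(x_1,\ldots,x_{k-1})$. Let $A$ be the total honest weight and $F$ the manipulator's weight. Then
$$\E A=m\big(q+2\theta(1-q)\big)^{k-1},\qquad F\ge(2\theta)^{k-1}\Big(\frac{1-\theta}{\theta}\Big)^{(k-1)/g}.$$
Without the attack, $x_kp_k(x,Y)\ge0$. With it, if $g$ divides $k$, we have $x_kp_k(x,W)\le(2\theta-1)(A-F)/(A+F)$. Hence
$$\E[x_kp_k(x,W)]\le-(2\theta-1)(1-2m\gamma^{k-1}),\qquad
\gamma=\frac{q+2\theta(1-q)}{2\theta}\Big(\frac{\theta}{1-\theta}\Big)^{1/g}.$$
For any $q>0$, we have $\gamma<1$ once $g$ is large. The values $m=4000$, $q=0.92$, and $\theta/(1-\theta)=e^{1/0.15}$ correspond to the experiments of \cite{YV}. With $g=20$ and $k=40$, they make the right-hand side less than $-0.85$. One identity that rates every product overturns $4000$ unanimous users.

\subsection{Competent Collaborative Filtering Algorithms}

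Our next result limits all algorithms, including those designed with knowledge of $m$, $r$, and $q$.

\begin{theorem}\label{th:lower}
For each $r\in(0,1)$ there is $n_0(r)$ such that, for all $m,n\ge n_0(r)$, all $q$, and all competent CF algorithms $p$,
$$d(p)\ge\max\left\{\frac15\sqrt{\frac\lambda n},\ \frac{\lambda+\sqrt\lambda}{48\ln m}\right\}.$$
\end{theorem}

\noindent This is also proved in Appendix \ref{app:lower}. The second term does not depend on $n$, so no competent algorithm satisfies (\ref{eq:yv}) for held-out users with long histories.

\subsection{Nearest Neighbor Algorithms}

Both of our algorithms average over scales. For an interval $J=[t_0,t_1]\subset(0,\infty)$ and a quantity $V_t$, we write
$$|J|=\ln\frac{t_1}{t_0},\qquad \langle V_t\rangle_{J}=\frac1{|J|}\int_JV_t\,\frac{dt}t.$$

The {\it matching algorithm} predicts product $k$ as follows. Its neighbors are the training vectors that reproduce the active user's entire history and also rate product $k$. If there are $c$ of them and their mean rating is $\bar w$, it predicts
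$$\left\langle\frac{c}{c+t}\right\rangle_{[M^{1/2},M^{3/4}]}\bar w.$$
We take $\bar w=0$ when $c=0$.

\begin{theorem}\label{th:matching}
Let $q=0$ and $m\ge16$. The matching algorithm $p$ is competent, and for all $n$ and $r$,
$$d(p)\le\sqrt{\frac{8\lambda}n}+\frac{16(\lambda+\sqrt\lambda)}{\ln m}.$$
\end{theorem}

\noindent The proof is in Appendix \ref{app:matching}. Together with Theorem \ref{th:lower}, it determines the optimal distortion.

\begin{corollary}\label{co:minimax}
Let $q=0$ and $m,n\ge\max\{16,n_0(r)\}$. The infimum of $d(p)$ over competent algorithms lies between $1/100$ and $16$ times
$$\sqrt{\frac\lambda n}+\frac{\lambda+\sqrt\lambda}{\ln m}.$$
\end{corollary}

The matching algorithm serves to identify this rate. It is not practical, because noise or question marks soon leave an active user without neighbors. The next algorithm tolerates both.

\subsection{Ridge Regression Algorithms}

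Encode question marks as zeros and let $\Gamma=M^{-1}\sum_{w\in W}ww^\top$. The ridge prediction with parameter $t$ is
$$p^t_k(x,W)=\Gamma_{k,<k}\,(\Gamma_{<k,<k}+tI)^{-1}x_{<k},$$
where $<k$ stands for the indices $1,\ldots,k-1$, and $p_1^t=0$. With $h_M=\min\{M,n\}$, the {\it averaged ridge algorithm} predicts
$$\big\langle p_k^t(x,W)\big\rangle_{[nh_M^{-1/2},\,nh_M^{-1/4}]},$$
clipped to $[-1,1]$. The average can be computed from one eigendecomposition of $\Gamma_{<k,<k}$. The algorithm does not use $r$, $q$, or $m$.

As a benchmark for accuracy, let
$$R_L(\mu)=\min_{\dim U\le L}\frac1n\E\big[\mathrm{dist}(X,U)^2\big],$$
where $U$ ranges over subspaces of $\mathbb R^n$. This is the mean squared error of the best model with $L$ factors, when the user's coefficients are fitted in hindsight. Suppose, for example, that $\mu$ is a naive Bayes population with $L$ classes, as in \cite{YV}. Then $R_L(\mu)$ is at most the error of a predictor that knows both $\mu$ and the user's class.

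\begin{theorem}\label{th:ridge}
Let $p$ be the averaged ridge algorithm and let $h=\min\{m,n\}$. There is an absolute constant $C$ such that, for all $m$, $n$, $r$, and $q$,
$$d(p)\le\frac{C}{\ln h}\,\ln\left(1+\frac{\sqrt\rho}{1-q}\right).$$
Further, for every population, every attack, and every $L\ge1$,
$$\rms{X-p(X,W)}^2\le R_L(\mu)+\frac{3L}{(1-r)(1-q)^2h^{1/4}}.$$
\end{theorem}

\noindent The proof is in Appendix \ref{app:ridge}. A unanimous population has $R_1(\mu)=0$, so the algorithm is competent for large $h$. Moreover, $\ln(1+\sqrt\rho/(1-q))\le\lambda/2+\sqrt\lambda/(1-q)$ by Lemma \ref{le:phi}. Theorem \ref{th:lower} therefore gives the following.

\begin{corollary}
Fix $r$, $q$, and $c>0$. For all sufficiently large $m$ and all $n\ge m^c$, the least held-out distortion of a competent algorithm is $(\lambda+\sqrt\lambda)/\ln m$, up to factors depending only on $q$ and $c$. The averaged ridge algorithm attains it.
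\end{corollary}

\subsection{Discussion}

A linear algorithm satisfies $\psi^W\ge(1-r)\psi^Y$, so an attack raises its total logarithmic loss on any sequence by at most $\lambda$. For a simulated user, $\psi^Y$ is already optimal. Every change in predictions then raises the expected loss, and the loss bound becomes a distortion bound. For a held-out user, $\psi^Y$ can be improved. A manipulator can gain likelihood on most products and spend it on the ones he cares about.

Averaging over scales addresses this problem. With a single threshold $t$, manipulators can find types with about $t$ honest representatives, double their number, and move the factor $c/(c+t)$ from $1/2$ to $2/3$. But a given type is vulnerable only at scales near its own count. In ridge regression, eigenvalues play the role of counts. The difficulty is that an attack also rotates eigenvectors, and that each prediction uses a different submatrix. Lemma \ref{le:scales} shows that the total effect is still that of a bounded number of scales.

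\section{Conclusion}\label{se:conclusion}

Robustness for simulated users does not imply robustness for held-out users. The latter can be achieved for arbitrary populations, together with low-rank accuracy, but distortion can fall only logarithmically in the number of honest users.

Our results concern worst-case rates. We have not optimized constants, and we make no claim that the upper bounds are numerically useful at realistic sizes. Three cases remain open. First, when $m$ is superpolynomial in $n$, we do not know whether the rate of Corollary \ref{co:minimax} is compatible with low-rank accuracy or with missing ratings. Second, we have not treated inspection orders that react to the predictions. Third, we assume that honest users omit ratings independently of their tastes.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Results for Linear and Competent Algorithms}\label{app:lower}

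We draw populations at random in this section. This is legitimate because $d(p)$ bounds the distortion for each realization. We first prove Theorem \ref{th:linear}. Lemmas \ref{le:chain} and \ref{le:flip} then lead to Theorem \ref{th:lower}.

\begin{proof}[Proof of Theorem \ref{th:linear}]
Since $\psi^W$ is an average of kernels, each $x\in\{-1,1\}^n$ has a ratings vector $w(x)$ with $\mathcal K_{w(x)}(x)\ge\theta^n$. Draw $u^1,\ldots,u^{2m}$ independently and uniformly from $\{-1,1\}^n$. Each user draws a uniform index $i$ and has type $u^i$. At least $m$ indices are not drawn by any honest training user. The manipulators submit $w(u^i)$ for the first $\ell$ of them.

The active user draws one of these indices with probability $\ell/(2m)$. Condition on this event. Then $X$ is uniform and independent of $Y$, so $\E[X_kp_k(X,Y)]=0$. Let $\pi_k$ be the conditional probability that $\psi^W$ assigns to $X_k$ given $X_{<k}$. Since $M\le2m$, we have $\prod_k\pi_k\ge\theta^n/(2m)$. Also $X_kp_k(X,W)\ge2\pi_k-1$. By the inequality of arithmetic and geometric means,
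$$\frac1n\sum_k\E\big[X_k\big(p_k(X,W)-p_k(X,Y)\big)\big]\ge2\theta(2m)^{-1/n}-1.$$
By Cauchy--Schwarz, the conditional RMS distortion is at least this large. Removing the conditioning costs a factor $\sqrt{\ell/(2m)}$.
\end{proof}

Now fix an algorithm $p$ and write $\epsilon=d(p)$. Set
$$(\delta,b)=\begin{cases}(\rho/4,\,2)&\text{if }\rho<2,\\(1,\,\lfloor\rho\rfloor)&\text{if }\rho\ge2,\end{cases}
\qquad \eta=e^{-\delta m/6}.$$
If $\tau$ is binomial with $m$ trials and success probability at most $\delta$, then
\begin{equation}\label{eq:budget}
\Pr(b\tau>\rho m)\le\eta^2.
\end{equation}
For $\rho\ge2$ the event is impossible. For $\rho<2$ this is Chernoff's bound on $\Pr(\tau>2\delta m)$.

We define {\it experiment $(K,\alpha)$} as follows. Draw $K$ types independently and uniformly from $\{-1,1\}^n$. Each user is {\it marked} with probability $\alpha$. A marked user picks one of the $K$ types uniformly, and an unmarked user has the all-ones type. In what follows $X$ denotes a marked active user, and
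$$e(K,\alpha)=\rms{X-p(X,Y)}.$$
Suppose that $W\supseteq Y$ is constructed without reference to the active user's pick. Submitting $W\setminus Y$ when it fits the budget, and nothing otherwise, is an attack. Since an active user is marked with probability $\alpha$,
\begin{equation}\label{eq:marked}
\rms{\big(p(X,Y)-p(X,W)\big)\mathbf 1\{M\le(1+\rho)m\}}\le\epsilon/\sqrt\alpha.
\end{equation}

\begin{lemma}\label{le:chain}
For all $K\ge1$:
\begin{enumerate}
\item[(a)] $e(bK,\delta)\le e(K,\delta)+2\epsilon/\sqrt\delta+2\eta$;
\item[(b)] $e(1,\delta)\le e(1,1)+(4\epsilon+2\eta)/\delta$;
\item[(c)] $e(K,\delta)^2\ge1-m/K$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Draw $Y$ in experiment $(bK,\delta)$, and let $\tau$ be its number of marked users. Split the types into $b$ groups of $K$. For each group $i$, form $Y^i$ by replacing the marked vectors of $Y$ by $\tau$ fresh vectors from that group. Then $Y^i$ is an honest sample in experiment $(K,\delta)$.

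Let $W$ contain the unmarked vectors and all $(b+1)\tau$ marked vectors. It arises from $Y$, and also from each $Y^i$, by adding $b\tau$ vectors. Let $i^*$ be the group of $X$. Apply (\ref{eq:marked}) to $Y$ and, conditionally on $i^*=i$, to $Y^i$. This gives
$$\rms{\big(p(X,Y)-p(X,Y^{i^*})\big)\mathbf 1\{b\tau\le\rho m\}}\le2\epsilon/\sqrt\delta.$$
Predictions differ by at most $2$, so by (\ref{eq:budget}) the complementary event adds at most $2\eta$. The triangle inequality yields (a).

(b) Let $0<\alpha<\alpha'\le\min\{1,\alpha+\delta\}$. Couple experiments $(1,\alpha)$ and $(1,\alpha')$ so that they share the marked type and differ only in the marks of $\tau\sim\mathrm{Binomial}(m,\alpha'-\alpha)$ users. Let $W$ contain the common vectors and both versions of the others. As in (a),
$$e(1,\alpha)\le e(1,\alpha')+2\epsilon/\sqrt\alpha+2\eta.$$
Sum this over the multiples $\alpha$ of $\delta$ in $(0,1)$, with $\alpha'=\min\{1,\alpha+\delta\}$. Then use $\sum_{1\le i\le1/\delta}(i\delta)^{-1/2}\le2/\delta$.

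(c) With probability at least $1-m/K$, no training user made the same pick as the active user. Given this event, $X_k$ is a fair sign independent of $(Y,X_{<k})$. Any prediction of it then has mean squared error at least $1$.
\end{proof}

\begin{lemma}\label{le:flip}
If $j=\lfloor\log_2b\rfloor\le n$, then $\epsilon\ge\sqrt{\delta j/n}\,\big(1-e(1,\delta)-2\eta\big)$.
\end{lemma}
\begin{proof}
In experiment $(1,\delta)$, choose a uniform set $A$ of $j$ products and a uniform $k\in A$. Form $W$ by replacing each marked vector by $2^j$ versions of it, one for each sign pattern on $A$, all with the original question marks. This adds at most $b\tau$ vectors to $Y$.

The multiset $W$ does not depend on the entries of $X$ in $A$. Hence $\E(X_k-p_k(X,W))^2\ge1$. On the other hand, $k$ is uniform on $\{1,\ldots,n\}$ and independent of $(X,Y)$, so $\E(X_k-p_k(X,Y))^2=e(1,\delta)^2$. By the triangle inequality and (\ref{eq:budget}), the random variable
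$$\big(p_k(X,Y)-p_k(X,W)\big)\mathbf 1\{M\le(1+\rho)m\}$$
has $L^2$ norm at least $1-e(1,\delta)-2\eta$. Keeping only the products in $A$ on the left of (\ref{eq:marked}) proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
We first note that
\begin{equation}\label{eq:compare}
\delta j\ge\lambda/4,\qquad 6\sqrt\delta\ln b\ge\lambda+\sqrt\lambda.
\end{equation}
For $\rho<2$, these follow from $\lambda\le\rho=4\delta$ and $\lambda+\sqrt\lambda\le2.05\sqrt\lambda$. For $\rho\ge2$, they follow from $1\le\lambda\le\ln(b+2)\le2\ln b\le4j$.

Let $\ell=\lceil\ln(3m)/\ln b\rceil$. Choose $n_0(r)\ge j$ so that, for $m,n\ge n_0(r)$, the claimed bound is at most $\delta/400$, both $\eta/\delta$ and $\ell\eta$ are at most $0.005$, and $\ell\le1.1\ln m/\ln b$. We may then assume that $\epsilon\le\delta/400$.

Competence gives $e(1,1)\le1/2$, so $e(1,\delta)\le0.52$ by Lemma \ref{le:chain}(b). Lemma \ref{le:flip} and (\ref{eq:compare}) now give $\epsilon\ge\frac15\sqrt{\lambda/n}$. Parts (c) and (a) of Lemma \ref{le:chain} give
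$$0.81\le e(b^\ell,\delta)\le0.53+2\ell\epsilon/\sqrt\delta.$$
Thus $\epsilon\ge0.14\sqrt\delta/\ell\ge\sqrt\delta\ln b/(8\ln m)$, and (\ref{eq:compare}) completes the proof.
\end{proof}

\subsection{Results for Nearest Neighbor Algorithms}\label{app:matching}

Lemmas \ref{le:phi} and \ref{le:window} are used for both Theorem \ref{th:matching} and Theorem \ref{th:ridge}.

\begin{lemma}\label{le:phi}
The function $\Phi(u)=\ln^2(1+\sqrt u)$ is increasing and concave on $[0,\infty)$. For $u,c\ge0$, we have $\ln^2(1+u)\le4\Phi(u)$ and $\ln(1+c\sqrt\rho)\le\lambda/2+c\sqrt\lambda$.
\end{lemma}
\begin{proof}
With $v=\sqrt u$, the derivative $\Phi'(u)=\ln(1+v)/(v(1+v))$ is positive and decreasing. The first inequality follows from $1+u\le(1+\sqrt u)^2$. For the second, $\rho=e^\lambda-1\le\lambda e^\lambda$ implies $1+c\sqrt\rho\le e^{\lambda/2}(1+c\sqrt\lambda)$.
\end{proof}

\begin{lemma}\label{le:window}
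Suppose that $|J'|\ge|J|$ and that each endpoint of $J'$ is the corresponding endpoint of $J$ times a factor in $[1,e^\lambda]$. If vectors $V_t$ satisfy $|V_t|\le c$ on $J\cup J'$, then $|\langle V_t\rangle_J-\langle V_t\rangle_{J'}|\le2c\lambda/|J'|$.
\end{lemma}
\begin{proof}
In the variable $\ln t$, the two averages use uniform densities, and $J'\setminus J$ has length at most $\lambda$. The $L^1$ distance between the densities is twice this length divided by $|J'|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:matching}]
For a unanimous population, all $m$ vectors are neighbors. The error is then at most $m^{-1/4}\le1/2$, which proves competence.

Let $J'=[M^{1/2},M^{3/4}]$ and $\varphi(c)=\langle c/(c+t)\rangle_{J'}$. By Lemma \ref{le:window}, using $J'$ in place of $[m^{1/2},m^{3/4}]$ changes each honest prediction by at most $8\lambda/\ln m$.

For a history $x\in\oS^{k-1}$, let $\mu(x)$ be its probability. Let $c_x$ and $c'_x$ be its numbers of neighbors in $Y$ and $W$, and let $\bar y_x$ and $\bar w_x$ be their mean ratings. It remains to bound
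\begin{equation}\label{eq:split}
\varphi(c_x')\bar w_x-\varphi(c_x)\bar y_x=\big(\varphi(c'_x)-\varphi(c_x)\big)\bar w_x+\varphi(c_x)(\bar w_x-\bar y_x).
\end{equation}

The types that extend a history form an interval in lexicographic order. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}, the largest error of an empirical distribution function exceeds $s$ with probability at most $2e^{-2ms^2}$. Hence $\xi=\max_x|\mu(x)-c_x/m|$, taken over histories of all lengths, satisfies $\E\xi\le2\sqrt{\pi/(2m)}\le3/\sqrt m$. With $\kappa=1+\sqrt m\,\xi$, we obtain
\begin{equation}\label{eq:transfer}
\mu(x)\le\kappa\,\frac{c_x+\sqrt m}{m}\quad\text{for all }x,\qquad\E\kappa\le4.
\end{equation}

For the first term of (\ref{eq:split}), let $u_x=(c_x'-c_x)/(c_x+\sqrt m)$. Then
$$0\le\varphi(c'_x)-\varphi(c_x)=\frac{4}{\ln M}\int_{J'}\Big(\frac1{c_x+t}-\frac1{c_x'+t}\Big)dt\le\frac{4\ln(1+u_x)}{\ln m}.$$
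For each $k$, a fake vector is a neighbor of at most one history of length $k-1$. So (\ref{eq:transfer}) gives $\sum_{x\in\oS^{k-1}}\mu(x)u_x\le\kappa\rho$. By Lemma \ref{le:phi} and Jensen's inequality, the first term has RMS norm at most
$$\frac{8\sqrt{\Phi(4\rho)}}{\ln m}\le\frac{4\lambda+16\sqrt\lambda}{\ln m}.$$

For the second term, $\varphi(c_x)\le c_x/(c_x+\sqrt m)$, so $\mu(x)\varphi(c_x)^2\le\kappa c_x/m$. This reduces the problem to a user drawn from $Y$, to whom the argument of \cite{YV} applies. Let $P$ be the empirical PMF of $Y$. Let $Q$ generate each rating by copying a uniformly chosen neighbor in $W$. The neighbors at each step are among those that gave the realized rating at the previous step. The product of the conditional probabilities therefore telescopes to give $Q\ge(m/M)P\ge e^{-\lambda}P$. Pinsker's inequality and the chain rule yield
$$\sum_{k=1}^n\sum_{x\in\oS^{k-1}}\frac{c_x}{m}(\bar w_x-\bar y_x)^2\le2D(P\,\|\,Q)\le2\lambda.$$
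The second term thus has RMS norm at most $\sqrt{8\lambda/n}$. Adding the three contributions proves the theorem.
\end{proof}

\subsection{Results for Ridge Regression Algorithms}\label{app:ridge}

Lemma \ref{le:cholesky} expresses ridge predictions through Cholesky factors, and Lemma \ref{le:perturb} bounds a perturbation at one scale. Lemmas \ref{le:scalar} and \ref{le:scales} integrate over scales, after which we prove Theorem \ref{th:ridge}.

Throughout, $C$ denotes absolute constants. We write $\sv_i$ for the $i$th largest singular value, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_a$ for the $\ell^a$ norm of the singular values. Thus $\|\cdot\|_2$ is the Frobenius norm. We use three standard facts \cite{Bhatia}:
$$\|\diag A\|_a\le\|A\|_a,\qquad\sv_{i+j-1}(AA')\le\sv_i(A)\sv_j(A'),\qquad\tr(A^\top A')\le\sum_i\sv_i(A)\sv_i(A').$$
We also use Macaev's theorem \cite[Chapter III]{GK}: for $1<a<\infty$, taking the lower triangular part of a square matrix increases $\|\cdot\|_a$ by at most a factor that depends on $a$ but not on the dimension. We need only $a=3/2$.

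For a positive semidefinite matrix $A$, let $G(A)$ be the unique lower triangular matrix with positive diagonal such that
$$G(A)(I+A)G(A)^\top=I,$$
and let $B(A)=(\diag G(A))^{-1}G(A)$.

\begin{lemma}\label{le:cholesky}
We have $G(A)^\top G(A)=(I+A)^{-1}$, $\|G(A)\|\le1$, and $G(A)_{kk}^{-2}\le1+A_{kk}$. Further, $x-p^t(x,W)=B(\Gamma/t)x$.
\end{lemma}
\begin{proof}
Write $G=G(A)$ and $B=B(A)$. The first three claims follow from $I+A=G^{-1}G^{-\top}$. The matrix $B(I+A)=(\diag G)^{-1}G^{-\top}$ is upper triangular, and $B$ is lower triangular with unit diagonal. Hence $B_{k,<k}=-A_{k,<k}(I+A_{<k,<k})^{-1}$. Now take $A=\Gamma/t$.
\end{proof}

\begin{lemma}\label{le:perturb}
For positive semidefinite $A$, $\|G(A)-I\|_{3/2}\le C\|\ln(I+A)\|_{3/2}$.
\end{lemma}
\begin{proof}
Let $\Lambda=\ln(I+A)$ and $T(u)=G(e^{u\Lambda}-I)$ for $0\le u\le1$. This is a smooth path from $I$ to $G(A)$. Since $Te^{u\Lambda}T^\top=I$, the matrix $O=Te^{u\Lambda/2}$ is orthogonal. Differentiating the same identity gives
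$$\dot TT^{-1}+(\dot TT^{-1})^\top=-O\Lambda O^\top.$$
Because $\dot TT^{-1}$ is lower triangular, it equals the lower triangular part of the right-hand side with the diagonal halved. By Macaev's theorem and $\|T\|\le1$, we get $\|\dot T\|_{3/2}\le C\|\Lambda\|_{3/2}$. Integrate over $u$.
\end{proof}

\begin{lemma}\label{le:scalar}
Let $f:(0,\infty)\to[0,2]$ satisfy $\int f(s)^{3/2}ds=\beta<\infty$. Let $\kappa,\sigma>0$ and $\omega(s)=\min\{\sqrt{\kappa s},\sqrt\sigma\}$. Then
$$\int_0^\infty f(s)\,\omega(s)\frac{ds}s\le11\sqrt{\sigma\,\Phi(\kappa\beta/\sigma)}.$$
\end{lemma}
\begin{proof}
We may assume $\beta>0$. Put $v(s)=\sqrt{\kappa s/\sigma}$. Then $\omega\le2\sqrt\sigma\,v/(1+v)$ and $ds/s=2\,dv/v$. The integral over $(0,\beta)$ is therefore at most $8\sqrt\sigma\ln(1+v(\beta))$.

For $s\ge\beta$ we have $\omega(s)\le\omega(\beta)\sqrt{s/\beta}$. By H\"older's inequality, the integral over $(\beta,\infty)$ is at most
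$$\frac{\omega(\beta)}{\sqrt\beta}\,\beta^{2/3}\Big(\int_\beta^\infty s^{-3/2}ds\Big)^{1/3}=2^{1/3}\omega(\beta)\le3\sqrt\sigma\ln(1+v(\beta)),$$
where the last step uses $v/(1+v)\le\ln(1+v)$.
\end{proof}

\begin{lemma}\label{le:scales}
Let $H$, $\Delta$, and $\Sigma$ be positive semidefinite $n\times n$ matrices with $\tr\Sigma\le n$ and $\tr\Delta\le\rho n$. Let $J\subset(0,\infty)$ be a compact interval and let $\kappa>0$. Suppose that, for each $s\in J$, we have $\Sigma\preceq\kappa(H+sI)$ and the diagonal entries of $H+\Delta$ are at most $s$. Then
$$\left\|\int_J\left[B\Big(\frac{H+\Delta}s\Big)-B\Big(\frac Hs\Big)\right]\Sigma^{1/2}\,\frac{ds}s\right\|_2^2\le Cn\,\Phi(\kappa\rho).$$
\end{lemma}
\begin{proof}
For $s\in J$, let $G=G(H/s)$ and $G'=G((H+\Delta)/s)$. Set $T=G'G^{-1}$ and $F_s=T-\diag T$. Since $\diag G'=(\diag T)(\diag G)$, the matrix being integrated against $ds/s$ is
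\begin{equation}\label{eq:factor}
V_s=(\diag G')^{-1}\,F_s\,G\Sigma^{1/2}.
\end{equation}
By Lemma \ref{le:cholesky}, the first factor has norm at most $\sqrt2$.

Consider the second factor. The matrix $T$ is lower triangular with positive diagonal, and $T(I+G\Delta G^\top/s)T^\top=I$. Therefore $T=G(A)$ for $A=G\Delta G^\top/s$. In particular, $\|T\|\le1$ and $\|F_s\|\le2$. Since $\|G\|\le1$, the ordered eigenvalues of $G\Delta G^\top$ are at most those of $\Delta$. Lemma \ref{le:perturb} gives
$$\|F_s\|_{3/2}^{3/2}\le\big(2\|T-I\|_{3/2}\big)^{3/2}\le C\sum_i\ln^{3/2}\big(1+\sv_i(\Delta)/s\big).$$
Let $\beta_i=\int_J\sv_i(F_s)^{3/2}ds$. The integral $\int_0^\infty\ln^{3/2}(1+1/v)\,dv$ is finite, so a change of variables in each summand yields
\begin{equation}\label{eq:beta}
\sum_i\beta_i\le C\tr\Delta\le C\rho n.
\end{equation}

For the third factor, let $\sigma_i=\sv_i(\Sigma)$. The hypothesis on $\Sigma$ gives $G\Sigma G^\top\preceq\kappa sI$. Together with $\|G\|\le1$, this shows that
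\begin{equation}\label{eq:omega}
\sv_i(G\Sigma^{1/2})\le\omega_i(s):=\min\{\sqrt{\kappa s},\sqrt{\sigma_i}\}.
\end{equation}

By (\ref{eq:factor}), both $\sv_{2i-1}(V_s)$ and $\sv_{2i}(V_s)$ are at most $\sqrt2\,\sv_i(F_s)\,\omega_i(s)$. For any $U$ with $\|U\|_2=1$,
$$\tr\Big(U^\top\!\int_JV_s\frac{ds}s\Big)\le\sum_i\sv_i(U)\int_J\sv_i(V_s)\frac{ds}s.$$
Apply Cauchy--Schwarz, maximize over $U$, and use Lemma \ref{le:scalar} with $f(s)=\sv_i(F_s)\mathbf 1\{s\in J\}$. The result is
$$\Big\|\int_JV_s\frac{ds}s\Big\|_2^2\le4\sum_i\Big(\int_J\sv_i(F_s)\,\omega_i(s)\frac{ds}s\Big)^2\le484\sum_{i:\sigma_i>0}\sigma_i\,\Phi\Big(\frac{\kappa\beta_i}{\sigma_i}\Big).$$
The weights $\sigma_i/n$ sum to at most one, and $\Phi$ is increasing and concave with $\Phi(0)=0$. By Jensen's inequality and (\ref{eq:beta}), the last sum is at most $n\Phi(C\kappa\rho)\le Cn\Phi(\kappa\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ridge}]
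Clipping increases neither distortion nor error, so we ignore it. Define
$$\Sigma=\E XX^\top,\qquad H=\frac1m\sum_{y\in Y}yy^\top,\qquad\Delta=\frac1m\sum_{z\in Z}zz^\top.$$
Then $\tr\Sigma\le n$ and $\tr\Delta\le\rho n$. By Lemma \ref{le:cholesky}, with the substitution $s=tM/m$ for $W$,
$$X-p(X,Y)=\langle B(H/s)X\rangle_J,\qquad X-p(X,W)=\langle B((H+\Delta)/s)X\rangle_{J'},$$
where
$$J=\big[nh^{-1/2},\,nh^{-1/4}\big],\qquad J'=\frac Mm\big[nh_M^{-1/2},\,nh_M^{-1/4}\big].$$
Since $1\le h_M/h\le M/m\le e^\lambda$, these intervals satisfy the hypotheses of Lemma \ref{le:window}, and $|J'|\ge\frac14\ln h$. Every $s\in J'$ satisfies
\begin{equation}\label{eq:range}
\frac n{\sqrt m}\le s\le\frac{nh^{-1/4}}{1-r},\qquad (H+\Delta)_{kk}\le\frac Mm\le\frac s{\sqrt n}.
\end{equation}

We first compare the population with the honest sample. The question marks are independent of the types, so
$$\E H=(1-q)^2\Sigma+q(1-q)\diag\Sigma\succeq(1-q)^2\Sigma.$$
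Let $\xi=\|H-\E H\|$. The honest vectors are independent and have squared norm at most $n$, so $\E\xi^2\le\E\|H-\E H\|_2^2\le n^2/m$. Set $\kappa=(1+\xi\sqrt m/n)/(1-q)^2$. From $(1-q)^2\Sigma\preceq H+\xi I$ and (\ref{eq:range}),
\begin{equation}\label{eq:kappa}
\Sigma\preceq\kappa(H+sI)\quad\text{for all }s\in J',\qquad\E\kappa\le\frac2{(1-q)^2}.
\end{equation}

We now bound distortion. On $J\cup J'$ we have $H_{kk}\le1\le s$, and so $|B(H/s)X|\le\sqrt{2n}$. By Lemma \ref{le:window}, replacing $J$ by $J'$ in the honest prediction changes it by at most $8\sqrt2\lambda/\ln h$ in RMS norm.

The remaining difference is $AX$, where $A=\langle B((H+\Delta)/s)-B(H/s)\rangle_{J'}$. Because $X$ is independent of $(Y,Z)$, we have $\E[|AX|^2\mid Y,Z]=\|A\Sigma^{1/2}\|_2^2$. By (\ref{eq:range}) and (\ref{eq:kappa}), Lemma \ref{le:scales} applies to every realization of $(Y,Z)$. Hence
$$\rms{AX}^2\le\frac{C\,\E\Phi(\kappa\rho)}{\ln^2h}\le\frac{C}{\ln^2h}\,\Phi\Big(\frac{\rho}{(1-q)^2}\Big),$$
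where the last step uses concavity. Since $\lambda\le2\ln(1+\sqrt\rho)$, the bound on $d(p)$ follows.

Finally, we bound the error. Fix $s\in J'$, and let $G=G(H/s)$ and $G'=G((H+\Delta)/s)$. Matrix inversion reverses the semidefinite order, so Lemma \ref{le:cholesky} gives $|G'X|\le|GX|\le\sqrt n$. By the same lemma and (\ref{eq:range}),
$$|B((H+\Delta)/s)X|^2\le(1+n^{-1/2})|G'X|^2\le|GX|^2+\sqrt n.$$
The best subspace of dimension $L$ is spanned by the leading eigenvectors of $\Sigma$, so $nR_L(\mu)=\sum_{i>L}\sigma_i$. By (\ref{eq:omega}),
$$\E\big[|GX|^2\mid Y,Z\big]=\sum_i\sv_i(G\Sigma^{1/2})^2\le L\kappa s+nR_L(\mu).$$
Average over $s$ using convexity of the squared norm, and apply (\ref{eq:range}) and (\ref{eq:kappa}). We obtain
$$\rms{X-p(X,W)}^2\le R_L(\mu)+\frac{2L}{(1-r)(1-q)^2h^{1/4}}+\frac1{\sqrt n}.$$
Since $n^{-1/2}\le h^{-1/4}$, this proves the theorem.
\end{proof}

\section{Table of Notation}\label{app:notation}

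\begin{center}
\begin{tabular}{|r|l|}
\hline
Notation & Description\\
\hline
$n$ & Number of products inspected by the active user.\\
$\mu$, $X$ & Honest population, and a held-out type drawn from it.\\
$Y$, $Z$, $W$ & Honest, fake, and combined training data.\\
$m$, $M$ & Sizes of $Y$ and $W$.\\
$q$ & Probability that an honest training entry is missing.\\
$r$, $\rho$, $\lambda$ & Largest fraction of fake vectors, $r/(1-r)$, and $\ln(1/(1-r))$.\\
$h$, $h_M$ & $\min\{m,n\}$ and $\min\{M,n\}$.\\
$d(p)$ & Held-out distortion of algorithm $p$.\\
$R_L(\mu)$ & Mean squared error of the best model with $L$ factors.\\
$|J|$, $\langle\cdot\rangle_J$ & Logarithmic length of $J$, and logarithmic average over $J$.\\
$\Phi(u)$ & $\ln^2(1+\sqrt u)$.\\
$G(A)$, $B(A)$ & Inverse Cholesky factor of $I+A$, and its unit-diagonal rescaling.\\
\hline
\end{tabular}
\end{center}

\end{document}
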